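# Limiting Distribution and an Optimal Berry–Esseen Bound for the Adjusted-Winsorized Correlation Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan (2006) established asymptotic normality for a smoothed version of the adjusted-Winsorized correlation estimate, with fixed tuning constants and elliptical data, and left the unsmoothed case open. We treat the estimate as it is computed in practice: without smoothing, and with the major quadrants and the smaller tuning constant chosen from the data.

For asymptotically linear location and scale estimates, and under a regularity condition at the coordinate axes, the limiting distribution is that of $W+\lambda|Q|$, where $(W,Q)$ is Gaussian. No symmetry or moments are needed. We give a necessary and sufficient condition for this limit to be normal. With fixed constants, normality holds at every nondegenerate elliptical distribution. With Huber's score and the usual data-driven constants, it fails for some smooth densities arbitrarily close to the standard bivariate normal.

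When the data have a positive, smooth density and are standardized by the median and the mad, we show that the Kolmogorov distance to the limit is $O(n^{-1/2})$, whether or not the limit is normal. This order cannot be improved in general.

## 1 Introduction

### 1.1 Motivation

Adjusted-Winsorization clips standardized bivariate data at a level $c_1$ in the more populated pair of opposite quadrants, and at a smaller level $c_2$ in the other pair. The correlation of the clipped data is the initial estimate in robust Least Angle Regression (Khan 2006; Khan, Van Aelst and Zamar 2007) and in the robust graphical lasso of Lafit, Nogales, Ruiz and Zamar (2022).

To our knowledge, the strongest distributional result for this estimate is Theorem 5.3 of Khan (2006). It gives asymptotic normality, without a rate, under three restrictions:

1. The quadrant indicators are replaced by differentiable functions. Section 5.8.4 of that work explains why its argument breaks down without this change.
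2. The constants and the major quadrants are fixed in advance.
3. The distribution is elliptical, and the score function and the scale equations are smooth. This excludes Huber's score and the mad.

### 1.2 Results and related work

Theorem 3.1 removes the three restrictions, under conditions C1–C3 below. Corollary 3.1 settles the unsmoothed elliptical case. Corollary 4.1 identifies the rules for choosing $c_2$ that give a normal limit for all smooth densities, when Huber's score, the median and the mad are used. Theorem 5.1 gives the rate $n^{-1/2}$ for positive smooth densities with median and mad standardization, and Theorem 5.2 shows that this order is optimal.

Correlations of separately transformed variables were studied by Huber (1981), Alqallaf (2003), and Raymaekers and Rousseeuw (2021). Dürre and Vogel (2016) treated the spatial sign correlation with estimated scales. None of these estimates has quadrant-dependent clipping. For Theorem 3.1 we use two standard tools, empirical processes with estimated parameters (van der Vaart 1998, Chapter 19) and the directional delta method (Shapiro 1991).

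The rate needs a different argument. The Bahadur remainder of a normalized sample median is already of order $n^{-1/4}$ (Kiefer 1967), so it is not enough to linearize and bound the error. We condition on the observations that determine the medians and mads, and on a $4\times4$ table of counts. This extends the device of conditioning on order statistics used for trimmed means (Stigler 1973). For rates in that univariate setting see Bjerve (1977), and for total variation approximations of sample quantiles see Reiss (1989). After conditioning we apply an inequality of Chen and Shao (2007).

### 1.3 Organization

Section 2 recalls the estimate and lists our conditions. Section 3 derives the limiting distribution, Section 4 examines the choice of $c_2$, and Section 5 obtains the rate. Section 6 summarizes, and the Appendix proves the lemmas.

## 2 Review: adjusted-Winsorized correlation estimate

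Let $Z_i=(U_i,V_i)$, $i=1,\dots,n$, be independent copies of $Z=(U,V)$. We choose units so that the location and scale parameter $\theta=(m_1,m_2,s_1,s_2)$ has true value $\theta_0=(0,0,1,1)$. Its estimate is $\hat\theta$. For $z=(u,v)$ put
$$z^\theta=\Big(\frac{u-m_1}{s_1},\frac{v-m_2}{s_2}\Big),\qquad S(z)=\begin{cases}1,&uv\ge0,\\-1,&uv<0.\end{cases}$$
We write $P_n$ for the sample average, $G_n=\sqrt n(P_n-E)$, and $K$ for constants that do not depend on $n$.

For a score function $\psi$ let $\psi_a(u)=a\psi(u/a)$, with $\psi_0=0$. Huber's score is $\psi(u)=\max\{-1,\min(u,1)\}$. Define
$$w_a(z)=\big(\psi_a(u),\ \psi_a(v),\ \psi_a^2(u),\ \psi_a^2(v),\ \psi_a(u)\psi_a(v)\big),$$
$$\Gamma(x)=\frac{x_5-x_1x_2}{\sqrt{(x_3-x_1^2)(x_4-x_2^2)}}.$$

**Definition 2.1. (Adjusted-Winsorized estimate)** *For $c=(c_+,c_-)$, let $f_c=w_{c_+}$ where $S=1$ and $f_c=w_{c_-}$ where $S=-1$. Given tuning constants $\hat c$, the estimate is*
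$$\hat r_w=\Gamma\big(P_nf_{\hat c}(Z^{\hat\theta})\big).$$
*We set $\hat r_w=0$ when this expression is undefined.*

**Definition 2.2. (Tuning rules)** *The fixed rule takes $\hat c$ to be a given pair of positive numbers. The adaptive rule takes $\hat c=c(\hat q)$, where $\hat q=P_nS(Z^{\hat\theta})$ and*
$$c(q)=\begin{cases}(c_1,\ c_1g(h)),&q\ge0,\\(c_1g(h),\ c_1),&q<0,\end{cases}\qquad h=\frac{1-|q|}{1+|q|}.$$
*Here $c_1>0$, and $g:[0,1]\to[0,1]$ is positive and twice continuously differentiable on $(0,1]$, with $g(1)=1$.*

At $q=\hat q$, the number $h$ is the ratio of the minor to the major quadrant count, and $c_2=c_1g(h)$. Khan (2006) considers $g(h)=h$, $\sqrt h$ and $(1+h)/2$. Lafit et al. (2022) use $\sqrt h$.

The population quantities are
$$M(\theta,c)=Ef_c(Z^\theta),\qquad R(\theta,c)=\Gamma(M(\theta,c)),\qquad q(\theta)=ES(Z^\theta).$$
Let $q_0=q(\theta_0)$, and let $c^0$ be the fixed pair or $c(q_0)$, according to the rule. Put $M_0=M(\theta_0,c^0)$, $r_w=\Gamma(M_0)$ and
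$$T_n=\sqrt n(\hat r_w-r_w).$$
Throughout, the two variances in the denominator of $\Gamma(M_0)$ are assumed positive, and $|q_0|<1$ for the adaptive rule.

Let $I_t$ be the closed interval with endpoints $0$ and $t$. We use the following conditions.

**C1.** $\psi$ is odd, non-decreasing, bounded, continuous and not identically zero. It is continuously differentiable outside a finite set not containing $0$, and $(1+|u|)\psi'(u)$ is bounded.

**C2.** $\sqrt n(\hat\theta-\theta_0)=G_n\eta+o_P(1)$, where $E\eta(Z)=0$ and $E|\eta(Z)|^2<\infty$.

**C3.** $U$ and $V$ have continuous distribution functions. As $t\to0$, the measures $|t|^{-1}P(U\in I_t,V\in\cdot)$ and $|t|^{-1}P(V\in I_t,U\in\cdot)$ converge weakly to finite measures $\nu_1$ and $\nu_2$ with no atom at $0$.

**C4.** $Z$ has a positive, twice continuously differentiable density $p$, and $\int(1+|z|)^j|\nabla^jp(z)|\,dz<\infty$ for $j=1,2$.

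Condition C1 covers Huber's score and the smooth scores of Khan (2006). Condition C4 covers nonsingular normal and Student distributions, including the Cauchy, and their finite mixtures. It implies C3 (Lemma 5.1) and, together with C1, the two standing assumptions. When the margins have positive continuous densities, the median and the mad satisfy C2 (Mazumder and Serfling 2009). We always divide the mad by $\kappa=\Phi^{-1}(3/4)$.

## 3 Limiting distribution of adjusted-Winsorized estimate

Let $R_\theta$, $R_+$, $R_-$ be the derivatives of $R$ with respect to $\theta$, $c_+$, $c_-$ at $(\theta_0,c^0)$, and let $q_\theta$ be the gradient of $q(\theta)$ at $\theta_0$. They exist by Lemma 3.2 below. Let $r_u(a)=\operatorname{Corr}(\psi_a(U),\psi_a(V))$ be the univariate-Winsorized correlation. Define $\alpha$ and $\lambda$ as follows.

| Rule | $\alpha$ | $\lambda$ |
|---|---|---|
| fixed | $0$ | $0$ |
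| adaptive, $q_0\ne0$ | $R_+c_+'(q_0)+R_-c_-'(q_0)$ | $0$ |
| adaptive, $q_0=0$ | $c_1g'(1)(R_+-R_-)$ | $-c_1g'(1)\,r_u'(c_1)$ |

**Theorem 3.1. (Limiting distribution)** *Assume C1–C3, and put*
$$\xi=\nabla\Gamma(M_0)^\top(f_{c^0}-M_0),\qquad \xi_Q=S-q_0+q_\theta^\top\eta,\qquad \xi_W=\xi+R_\theta^\top\eta+\alpha\xi_Q.$$
*Then*
$$T_n=G_n\xi_W+\lambda|G_n\xi_Q|+o_P(1)\ \xrightarrow{d}\ W+\lambda|Q|,\tag{3.1}$$
*where $(W,Q)$ is centered Gaussian with the covariance matrix of $(\xi_W,\xi_Q)$. The limit is normal, possibly degenerate, if and only if $\lambda\operatorname{Var}(Q)=0$.*

The proof separates sampling error from the effect of moving the axes, so that only expectations have to be differentiated. The two lemmas are proved in Sections 7.1 and 7.2.

**Lemma 3.1. (Estimated parameters)** *Assume C1. Over a small neighborhood of $(\theta_0,c^0)$, the suprema of $|G_nf_c(Z^\theta)|$ and $|G_nS(Z^\theta)|$ have bounded fourth moments. If $(\hat\theta,\hat c)\to(\theta_0,c^0)$ in probability and $(\theta,c)\mapsto f_c(Z^\theta)$ is $L^2$-continuous at $(\theta_0,c^0)$, then*
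$$\sqrt n\{P_nf_{\hat c}(Z^{\hat\theta})-M(\hat\theta,\hat c)\}=G_nf_{c^0}+o_P(1).$$
*The corresponding statement holds for $S$ and $q(\theta)$. Both continuity requirements hold when the margins are continuous.*

**Lemma 3.2. (Differentiability)** *Under C1 and C3, $M$ is differentiable at $(\theta_0,c^0)$ and $q(\theta)$ is differentiable at $\theta_0$.*

**Proof of Theorem 3.1.** The lemmas give
$$Q_n:=\sqrt n(\hat q-q_0)=G_nS+q_\theta^\top\sqrt n(\hat\theta-\theta_0)+o_P(1).\tag{3.2}$$
For the adaptive rule,
$$c(q_0+\delta)=c^0+\dot c(\delta)+O(\delta^2),\tag{3.3}$$
where $\dot c(\delta)=c'(q_0)\delta$ if $q_0\ne0$. If $q_0=0$, then $h=1-2|\delta|+O(\delta^2)$, so
$$\dot c(\delta)=-c_1g'(1)\big(|\delta|-\delta,\ |\delta|+\delta\big).$$
For the fixed rule put $\dot c=0$. In every case $\dot c$ is Lipschitz and positively homogeneous, and $\sqrt n(\hat c-c^0)=\dot c(Q_n)+o_P(1)$.

For the adaptive rule with $q_0=0$ we have $c^0=(c_1,c_1)$. Since $R(\theta_0,(a,a))=r_u(a)$, it follows that $R_++R_-=r_u'(c_1)$. Thus $(R_+,R_-)\,\dot c(\delta)=\alpha\delta+\lambda|\delta|$ in all three cases. The two lemmas and the delta method now give
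$$T_n=G_n\xi+R_\theta^\top\sqrt n(\hat\theta-\theta_0)+\alpha Q_n+\lambda|Q_n|+o_P(1).\tag{3.4}$$
Equations (3.2) and (3.4) require only $\hat\theta-\theta_0=O_P(n^{-1/2})$. Inserting C2 proves (3.1).

The limit is clearly normal if $\lambda\operatorname{Var}(Q)=0$. Conversely, suppose that it is normal and $\operatorname{Var}(Q)>0$. Write $W=bQ+W'$ with $W'$ independent of $Q$. By Cramér's (1936) theorem, independent summands of a normal variable are normal or constant. Hence $bQ+\lambda|Q|$ is normal or constant.

If it is constant, then $b=\lambda=0$. Otherwise it takes both signs, so $b+\lambda$ and $b-\lambda$ have the same strict sign, and its median is $0$. Its mean $\lambda E|Q|$ must then be $0$, which gives $\lambda=0$. ■

### 3.1 Elliptical distributions

Let $Z=\varrho\Lambda\Xi$, where $\Lambda$ is a nonsingular matrix, $\Xi$ is uniform on the unit circle, and $\varrho\ge0$ is independent of $\Xi$.

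**Corollary 3.1. (Asymptotic normality without smoothing)** *Assume C1. Let the location estimates be $\sqrt n$-consistent, and let the scale estimates satisfy $\sqrt n(\hat s_j-1)=G_n\eta_{s_j}+o_P(1)$ with $\eta_{s_j}\in L^2$. For the fixed rule, let the law of $\varrho$ be arbitrary, subject to the standing assumption of positive variances. For the adaptive rule, assume $E\varrho^{-1}<\infty$. Then*
$$T_n\xrightarrow{d}N\Big(0,\ \operatorname{Var}\big(\xi+R_{s_1}\eta_{s_1}+R_{s_2}\eta_{s_2}+\alpha S\big)\Big),$$
*where $R_{s_1},R_{s_2}$ are the scale components of $R_\theta$.*

The fixed rule with S-scales is the case left open by Khan (2006). Theorem 5.3 there is stated for consistent location estimates, but its proof discards terms of the form $o_P(1)\,\hat m_j$. We have made explicit the rate which justifies that step.

**Proof.** Given $\varrho=t>0$, the vector $Z$ lies on an ellipse that crosses each axis transversally at two points other than the origin. This conditional law therefore satisfies C3, and
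$$P(U\in I_x\mid\varrho=t)+P(V\in I_x\mid\varrho=t)\le K|x|/t.\tag{3.5}$$
If $E\varrho^{-1}<\infty$, dominated convergence gives C3 for $Z$, and (3.2) and (3.4) follow.

Now take the fixed rule $c$ and arbitrary $\varrho$. In decomposition (7.1) below, $|b_c(z)|\le K|z|$. Hence, for $\theta$ near $\theta_0$,
$$|f_c(z^\theta)-f_c(z)|\le K|\theta-\theta_0|+K|z|\,1\{u\in I_{m_1}\text{ or }v\in I_{m_2}\}.$$
By (3.5), the conditional expectation of the left side given $\varrho=t$ is at most $K|\theta-\theta_0|$, uniformly in $t\ge0$. Since $f_c$ is bounded, this gives $L^2$-continuity.

The map $\theta\mapsto E[f_c(Z^\theta)\mid\varrho=t]$ is differentiable at $\theta_0$ for $t>0$ by Lemma 3.2. It is also differentiable for $t=0$, because $f_c(z)=\psi'(0)(u,v,0,0,0)+o(|z|)$. By dominated convergence, $M(\cdot,c)$ is differentiable at $\theta_0$. Thus (3.4) holds with $\alpha=\lambda=0$.

Since $Z$ and $-Z$ have the same law, $R$ and $q(\theta)$ are even in $(m_1,m_2)$. Also, $q(\theta)$ does not depend on the scales. So the location components of $R_\theta$ vanish, and $q_\theta=0$ in the adaptive case.

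In that case $q_0=(2/\pi)\arcsin\rho$, where $\rho$ is the correlation coefficient of $\Lambda\Lambda^\top$. If $q_0=0$, then $(U,-V)$ has the same law as $(U,V)$, so $r_u\equiv0$. Hence $\lambda=0$ always, and (3.4) gives the result. ■

### 3.2 Bivariate-Winsorized estimate

Robust Least Angle Regression uses $\hat r_w$ to start a second Winsorization. For a constant $c_*>0$ let
$$\mathrm{MD}_\rho(z)=\frac{u^2-2\rho uv+v^2}{1-\rho^2},\qquad \Psi_\rho(z)=z\min\Big\{1,\sqrt{c_*/\mathrm{MD}_\rho(z)}\Big\}.$$
Let $\hat r_B$ be the sample correlation of the points $\Psi_{\hat r_w}(Z_i^{\hat\theta})$, and let $R^B(\theta,\rho)$ be the correlation of $\Psi_\rho(Z^\theta)$.

**Corollary 3.2. (Second stage)** *Assume C1–C3, $|r_w|<1$ and $P(\mathrm{MD}_{r_w}(Z)=c_*)=0$. Assume that both coordinates of $\Psi_{r_w}(Z)$ have positive variance. Then*
$$\sqrt n\{\hat r_B-R^B(\theta_0,r_w)\}=G_n\big(\xi_B+(R^B_\theta)^\top\eta+R^B_\rho\,\xi_W\big)+R^B_\rho\,\lambda|G_n\xi_Q|+o_P(1),$$
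*where the derivatives are taken at $(\theta_0,r_w)$, and $\xi_B$ is defined like $\xi$ from the five moments of $\Psi_{r_w}(Z)$.*

**Proof.** The map $\Psi_\rho$ is the identity inside an ellipse, and is smooth and homogeneous of degree zero outside it. Hence $\Psi_\rho(z^\theta)$ is bounded and locally Lipschitz in $(\theta,\rho)$, uniformly in $z$. It is differentiable at $(\theta_0,r_w)$ for almost every $z$ under the law of $Z$. The five moments are therefore differentiable by dominated convergence, and the argument of Section 7.1 applies to them. The delta method and (3.1) complete the proof. ■

## 4 Choice of $c_2$

In this section $\psi$ is Huber's score, $\hat\theta$ consists of the medians and mads, and the rule is adaptive.

**Corollary 4.1. (Rules that preserve normality)** *Fix $c_1>0$. The statistic $T_n$ is asymptotically normal for every distribution satisfying C4 if and only if $g'(1)=0$. If $g'(1)\ne0$, normality fails for densities with standard normal margins whose ratio to the standard bivariate normal density is uniformly as close to $1$ as we please.*

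**Proof.** If $g'(1)=0$, then $\lambda=0$. Suppose $g'(1)\ne0$, and let $\varphi$ be the standard normal density. Choose a smooth odd function $k$ with compact support in $(-c_1,c_1)$ such that
$$\int k(u)\operatorname{sign}(u)\varphi(u)\,du=0,\qquad\int k(u)\,u\,\varphi(u)\,du=1.$$
For small $\varepsilon>0$, the density
$$p(u,v)=\varphi(u)\varphi(v)\{1+\varepsilon k(u)k(v)\}$$
satisfies C4, has standard normal margins, and has $q_0=0$.

For $a$ near $c_1$ we have $r_u(a)=\varepsilon/E\psi_a^2(U)$. The denominator has derivative $2aP(|U|>a)>0$, so $\lambda\ne0$. Central symmetry gives $q_\theta=0$, so $\operatorname{Var}(Q)=1$. By Theorem 3.1 the limit is not normal. ■

All three rules listed after Definition 2.2 have $g'(1)\neq0$. The rule $g(h)=h(2-h)$ has $g'(1)=0$.

**Example 4.1. (Independent normal variables)** The adaptive choice matters even when the limit is normal. Let $Z\sim N(0,I)$, $\gamma_1=E|\psi_{c_1}(U)|$ and $\gamma_2=E\psi_{c_1}^2(U)$. Then $r_w=q_0=\lambda=0$ and $R_\theta=q_\theta=0$. The last coordinate of $M(\theta_0,c)$ is
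$$\tfrac12\big(E|\psi_{c_+}(U)|\big)^2-\tfrac12\big(E|\psi_{c_-}(U)|\big)^2.$$
Therefore
$$R_+=-R_-=\gamma_1P(|U|>c_1)/\gamma_2>0,\qquad\alpha=2c_1g'(1)R_+.$$
Here $\xi_Q=S$ and $\xi_W=\psi_{c_1}(u)\psi_{c_1}(v)/\gamma_2+\alpha S$, which gives
$$\operatorname{Var}(W)=1+2\alpha\gamma_1^2/\gamma_2+\alpha^2,\qquad\operatorname{Cov}(W,Q)=\gamma_1^2/\gamma_2+\alpha.\tag{4.1}$$
For $c_1=2$ the variance is about $1.23$ with $g(h)=h$, and about $1.11$ with $g(h)=\sqrt h$. Treating the constants as fixed would give $1$.

## 5 Rate of convergence

In this section $\hat\theta$ consists of the medians and mads. For even $n$, the median of a list is the average of its two central values.

**Theorem 5.1. (Berry–Esseen bound)** *Assume C1 and C4, and use either tuning rule. Then $W+\lambda|Q|$ has a density, and for all $n$*
$$\sup_x\big|P(T_n\le x)-P(W+\lambda|Q|\le x)\big|\le\frac K{\sqrt n}.$$
*The constant depends on the distribution, on $\psi$ and on the rule.*

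It suffices to consider large $n$. We first describe the conditioning and state three lemmas, which are proved in Sections 7.3–7.5.

**Lemma 5.1. (Smoothness)** *Assume C1 and C4.*

*(a) For bounded measurable $k$, the map $\theta\mapsto Ek(Z^\theta)$ is locally Lipschitz, with constant $K\|k\|_\infty$. At every point it has a first-order expansion with quadratic remainder.*

*(b) $M$ has such an expansion at $(\theta_0,c^0)$.*

*(c) The marginal densities $p_1,p_2$ are positive and Lipschitz, and C3 holds.*

### 5.1 Conditioning on pivots and cells

The lines $u\in\{-\kappa,0,\kappa\}$ and $v\in\{-\kappa,0,\kappa\}$ divide the plane into open cells $\mathcal C_1,\dots,\mathcal C_{16}$. Let $\pi(\theta)$ be the vector with entries $\pi_j(\theta)=P(Z^\theta\in\mathcal C_j)$.

Let $A$ be the $4\times16$ zero-one matrix whose rows indicate the cells in
$$\{u<0\},\qquad\{v<0\},\qquad\{|u|<\kappa\},\qquad\{|v|<\kappa\}.$$
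Let $B$ be the $11\times16$ zero-one matrix whose rows indicate $\{-\kappa<u<0\}$, $\{-\kappa<v<0\}$, and each of the nine cells in $\{u<\kappa,v<\kappa\}$.

For integer tables $N$ with a given total, $N\mapsto(AN,BN)$ is a bijection onto $\mathbb Z^{15}$. Indeed, additions and subtractions recover first the margins of the table and then its remaining entries. Let $\Sigma$ be the covariance matrix of the 15 corresponding indicators of $Z$. It is nonsingular because every cell has positive probability.

The component $\hat\theta_l$ is the median of the $l$th of the four lists
$$(U_i),\qquad(V_i),\qquad(|U_i-\hat m_1|/\kappa),\qquad(|V_i-\hat m_2|/\kappa).$$
Call the central observation of each list, or the two central observations if $n$ is even, its *pivots*. Their list values are $\hat\theta_l\pm e_l$, with $e_l=0$ for odd $n$. The *$l$th strip* is the set of points of the plane whose $l$th list value lies in $[\hat\theta_l-e_l,\hat\theta_l+e_l]$. Almost surely it contains no other observation.

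Let $n_0=4$ for odd $n$ and $n_0=8$ for even $n$. Let $\Omega$ be the event that the pivots are $n_0$ distinct observations. On $\Omega$, let $N_j$ count the non-pivots with $Z_i^{\hat\theta}\in\mathcal C_j$.

Suppose that $n_0$ distinct observations are proposed as pivots, in specified roles. Their values determine $\hat\theta$ and $e=(e_1,\dots,e_4)$. Up to null sets, the proposal is correct exactly when:

1. no proposed pivot lies in the strip of another list;
2. every remaining observation avoids all four strips;
3. for each $l$, $(AN)_l$ equals $\lfloor(n-1)/2\rfloor$ minus the number of pivots of other lists whose $l$th list value is below $\hat\theta_l$.

These requirements involve a non-pivot only through its cell and its avoidance of the strips. We obtain the following property.

**(P)** *On $\Omega$, given the indices and values of the pivots and the cells of all other observations, the non-pivots are independent. Each has the law of $Z$ conditioned on its own cell $\{z:z^{\hat\theta}\in\mathcal C_j\}$ with the strips removed.*

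We have $A\pi(\theta_0)=(\tfrac12,\tfrac12,\tfrac12,\tfrac12)$. The derivative $J$ of $A\pi(\theta)$ at $\theta_0$ is lower triangular, with positive diagonal entries
$$d_j=p_j(0),\qquad d_{j+2}=\kappa\{p_j(\kappa)+p_j(-\kappa)\},\qquad j=1,2.$$
Let $\epsilon$ be uniform on $[0,1)^{11}$ and independent of the data. Define $\zeta=(\zeta_1,\zeta_2,\zeta_3)$ by
$$\zeta_1=\sqrt n(\hat\theta-\theta_0),\qquad\zeta_2=\frac{B\{N-n\pi(\hat\theta)\}+\epsilon}{\sqrt n},\qquad\zeta_3=ne,$$
omitting $\zeta_3$ for odd $n$. Put $D=1+|\zeta|$. When $D\le n^{1/10}$, requirement 3 and Lemma 5.1 give
$$\frac{A\{N-n\pi(\hat\theta)\}}{\sqrt n}=-J\zeta_1+O(D^2/\sqrt n).\tag{5.1}$$
All $O(\cdot)$ terms in this section have nonrandom constants.

**Lemma 5.2. (Total variation approximation)** *Assume C4. Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density, and let $\zeta^*$ have density*
$$p^*(x,y,t)=\det(J)\,\varphi_\Sigma(-Jx,y)\prod_{l=1}^42d_l\exp(-2d_lt_l)$$
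*on $\mathbb R^4\times\mathbb R^{11}\times(0,\infty)^4$, with $t$ and the product omitted for odd $n$. Then $P(\Omega^c)\le K/\sqrt n$, and for all Borel sets $\mathcal B$*
$$|P(\Omega,\ \zeta\in\mathcal B)-P(\zeta^*\in\mathcal B)|\le K/\sqrt n.$$

The last lemma is a standard consequence of Chen and Shao (2007). See also Pinelis and Molzon (2016).

**Lemma 5.3. (Delta method with a rate)** *Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^5$, bounded by $K_0$, with average $\bar X$. Let the first and second derivatives of $F:\mathbb R^5\to\mathbb R$ be bounded by $K_0$. Suppose that*
$$\sigma^2=n^{-1}\sum_i\operatorname{Var}\{\nabla F(E\bar X)^\top X_i\}\ge1/K_0.$$
*Then, with $K$ depending only on $K_0$,*
$$\sup_x\big|P\big(\sqrt n\{F(\bar X)-F(E\bar X)\}\le x\big)-\Phi(x/\sigma)\big|\le K/\sqrt n.$$

### 5.2 Proof of Theorem 5.1

Let $\mathcal F$ be generated by $\Omega$, $\epsilon$ and the conditioning variables in (P). We work on $\Omega'=\Omega\cap\{D\le n^{1/10}\}\in\mathcal F$. By Lemma 5.2, its complement has probability $O(n^{-1/2})$. Below, $L_1,L_2,L_3,L$ are Lipschitz, positively homogeneous functions of $(\zeta_1,\zeta_2)$ that do not depend on $n$.

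*The tuning constants.* Equation (5.1), the definition of $\zeta_2$ and $\sum_jN_j=n-n_0$ give
$$N/n=\pi(\hat\theta)+L_1/\sqrt n+O(D^2/n),\tag{5.2}$$
with $L_1$ linear. Since $S$ is constant on each cell, $\hat q$ and $\hat c$ are $\mathcal F$-measurable on $\Omega$. The pivots contribute $O(1/n)$ to $\hat q$. By (5.2), Lemma 5.1 and (3.3),
$$\hat q=q_0+L_2/\sqrt n+O(D^2/n),\qquad\hat c=c^0+\dot c(L_2)/\sqrt n+O(D^2/n).\tag{5.3}$$

*The conditional mean.* By (P), the vectors $X_i=f_{\hat c}(Z_i^{\hat\theta})$ are independent given $\mathcal F$, those of the pivots being constant. They are uniformly bounded. Put
$$\mu_j(\theta,c)=E[f_c(Z^\theta)\mid Z^\theta\in\mathcal C_j].$$
These functions, and the corresponding second moments, are Lipschitz near $(\theta_0,c^0)$. This follows from Lemma 5.1(a) and the uniform Lipschitz dependence of $f_c$ on $c$.

The strips have probability $O(D/n)$, so removing them changes each conditional moment by $O(D/n)$. Hence $\bar M=E[\bar X\mid\mathcal F]$ satisfies
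$$\begin{aligned}\bar M&=\sum_j\frac{N_j}n\,\mu_j(\hat\theta,\hat c)+O(D/n)\\&=M(\hat\theta,\hat c)+\frac1{\sqrt n}\sum_j(L_1)_j\,\mu_j(\theta_0,c^0)+O(D^2/n)\\&=M_0+L_3/\sqrt n+O(D^2/n).\end{aligned}$$
The second line uses (5.2), and the third uses (5.3) and Lemma 5.1(b). With $L=\nabla\Gamma(M_0)^\top L_3$ we obtain
$$\sqrt n\{\Gamma(\bar M)-r_w\}=L(\zeta_1,\zeta_2)+O(D^2/\sqrt n).\tag{5.4}$$

*The conditional variance.* The same estimates give
$$\frac1n\sum_i\operatorname{Var}\{\nabla\Gamma(\bar M)^\top X_i\mid\mathcal F\}=\tau^2+O(D/\sqrt n),\tag{5.5}$$
where
$$\tau^2=\sum_j\pi_j(\theta_0)\operatorname{Var}\{\xi(Z)\mid Z\in\mathcal C_j\}.$$
We check that $\tau>0$. With $a=c^0_+$, the function $\psi_a$ is nonconstant on one of the intervals $I=(0,\kappa)$ or $I=(\kappa,\infty)$. On the cell $I\times I$, $\xi$ is a function of $u$, plus a function of $v$, plus a nonzero multiple of $\psi_a(u)\psi_a(v)$. It is therefore continuous and nonconstant there. Since $p>0$, its conditional variance is positive.

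*Conditional normal approximation.* Choose a smooth, compactly supported $F$ that equals $\Gamma$ on a ball around $M_0$. By Chebyshev's inequality, $\bar X$ leaves this ball with conditional probability $O(1/n)$. Apply Lemma 5.3 conditionally, and use (5.4) and (5.5). Since $\Phi$ is Lipschitz and $\sup_x|\Phi(ax)-\Phi(x)|\le K|a-1|$ for $a$ near $1$, we get on $\Omega'$
$$\sup_x\left|P(T_n\le x\mid\mathcal F)-\Phi\Big(\frac{x-L(\zeta_1,\zeta_2)}\tau\Big)\right|\le\min\Big\{1,\frac{KD^2}{\sqrt n}\Big\}.$$

*Removing the conditioning.* The normal probability and the error bound are both functions of $\zeta$ with values in $[0,1]$. Lemma 5.2 lets us replace $\zeta$ by $\zeta^*$ in their expectations, at a cost $O(n^{-1/2})$. Since $E|\zeta^*|^2<\infty$,
$$\sup_x\left|P(T_n\le x)-E\,\Phi\Big(\frac{x-L(\zeta_1^*,\zeta_2^*)}\tau\Big)\right|\le\frac K{\sqrt n}.$$
The approximating distribution has a density and does not depend on $n$ or its parity. By Theorem 3.1 and the uniqueness of weak limits, it is the law of $W+\lambda|Q|$. ■

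### 5.3 Optimality of the rate

We compare two of the rules considered by Khan (2006). They have the same limit but differ at second order.

**Theorem 5.2. (Lower bound)** *Let $Z\sim N(0,I)$, let $\psi$ be Huber's score, and fix $c_1>0$. Let $T_n^{(1)}$ and $T_n^{(2)}$ correspond to $g_1(h)=\sqrt h$ and $g_2(h)=(1+h)/2$. They have the same normal limit $W$, and*
$$\liminf_{n\to\infty}\ \sqrt n\,\max_{j=1,2}\ \sup_x\big|P(T_n^{(j)}\le x)-P(W\le x)\big|>0.$$

**Proof.** Both rules have $g'(1)=1/2$, so the limits agree by Example 4.1. At the observed value of $h$,
$$g_2(h)-g_1(h)=\tfrac12(1-\sqrt h)^2=\tfrac12\hat q^{\,2}+O(|\hat q|^3).$$

For Huber's score, $\partial\psi_a(u)/\partial a=\operatorname{sign}(u)1\{|u|>a\}$ when $|u|\ne a$. Thus the derivatives of $f_c(z^\theta)$ in $c$ form bounded classes with polynomial covering numbers, as in Section 7.1, and their expectations are continuous. It follows that the almost-everywhere derivatives of $c\mapsto\Gamma(P_nf_c(Z^{\hat\theta}))$ converge in probability to $R_\pm$, uniformly on shrinking neighborhoods of $c^0$.

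The two rules differ in $c_-$ when $\hat q>0$ and in $c_+$ when $\hat q<0$. Integrating the derivative and using $R_-=-R_+$, we find
$$\sqrt n\,(T_n^{(2)}-T_n^{(1)})=-\tfrac12c_1R_+\,Q_n|Q_n|+o_P(1).$$
With $k(x)=\exp(-x^2/2)$, this gives
$$\sqrt n\{k(T_n^{(2)})-k(T_n^{(1)})\}\xrightarrow{d}\tfrac12c_1R_+\,Wk(W)\,Q|Q|.\tag{5.6}$$

We next show that the expectations converge. Let $\delta_n$ be the supremum of $|P_n-E|$ over the classes in Lemma 3.1 and the indicators of intervals in either coordinate. As in Section 7.1, $E(\sqrt n\delta_n)^4\le K$.

Fix a small $\delta>0$. On $\{\delta_n\le\delta\}$, both $\Phi(\hat m_j)$ and $\Phi(\hat m_j+\kappa\hat s_j)-\Phi(\hat m_j-\kappa\hat s_j)$ are within $\delta_n+1/n$ of $1/2$. Hence, for large $n$,
$$|\hat\theta-\theta_0|+|\hat q|\le K(\delta_n+1/n).$$
Both moment vectors then lie in a ball on which $\Gamma$ is Lipschitz. So on this event the left side of (5.6) is bounded in absolute value by $Kn\hat q^{\,2}\le K(1+\sqrt n\delta_n)^2$, which is bounded in $L^2$. The complementary event contributes at most $\sqrt nP(\delta_n>\delta)=O(n^{-3/2})$ to the expectation. Therefore the expectations in (5.6) converge.

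By (4.1), $\operatorname{Cov}(W,Q)>0$, so $E[Q|Q|\mid W]$ has the strict sign of $W$. The limiting expectation is thus positive. Finally, integration by parts and $\int|k'|=2$ give
$$|Ek(T_n^{(2)})-Ek(T_n^{(1)})|\le2\sup_x|P(T_n^{(2)}\le x)-P(T_n^{(1)}\le x)|.$$
The triangle inequality completes the proof. ■

## 6 Conclusion

Under C1–C3, the jumps of the adjusted-Winsorization do not prevent asymptotic normality, and no smoothing is needed. The data-driven choice of the constants has a first-order effect. It can increase the variance, and it can make the limit non-normal when the quadrant correlation is zero. Rules with $g'(1)=0$ always give a normal limit under these conditions.

Under C1 and C4, with median and mad standardization, the limit is reached at the rate $n^{-1/2}$, which is optimal in general. This bound concerns a fixed bivariate distribution and the first-stage estimate. For the second stage we have obtained the limit but not a rate.

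## 7 Appendix

### 7.1 Proof of Lemma 3.1

Write
$$f_c=a_c+b_cS,\qquad a_c=\tfrac12(w_{c_+}+w_{c_-}),\qquad b_c=\tfrac12(w_{c_+}-w_{c_-}).\tag{7.1}$$
With $x=(u-m)/(as)$, the derivatives of $a\psi(x)$ in $m$, $s$ and $a$ are
$$-\psi'(x)/s,\qquad-ax\psi'(x)/s,\qquad\psi(x)-x\psi'(x).$$
By C1, $a_c(z^\theta)$ and $b_c(z^\theta)$ are therefore bounded and Lipschitz in $(\theta,c)$ near $(\theta_0,c^0)$, uniformly in $z$. The sets $\{z:S(z^\theta)=1\}$ are unions of two quadrants, and form a Vapnik–Chervonenkis class.

These bounded classes, and their sums and products, have $L^2$ covering numbers that are polynomial in the inverse radius, uniformly over probability measures. Such classes are Donsker, and the supremum of $|G_n|$ over them has bounded moments of every order (van der Vaart and Wellner 1996, Theorems 2.5.2 and 2.14.1).

If random functions $\hat f$ lie in a Donsker class and converge to $f$ in $L^2$ in probability, then $G_n(\hat f-f)=o_P(1)$ (van der Vaart 1998, Lemma 19.24). This gives the expansions. Finally, $S(z^\theta)\ne S(z)$ only if $u\in I_{m_1}$ or $v\in I_{m_2}$, so continuous margins imply $L^2$-continuity. ■

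### 7.2 Proof of Lemma 3.2

Put $\beta=(\theta,c)$ and $\beta_0=(\theta_0,c^0)$. Let $k_\beta(z)$ be the constant $1$, or a coordinate of $a_c(z^\theta)$ or $b_c(z^\theta)$, and write $k=k_{\beta_0}$. The map $\beta\mapsto k_\beta(z)$ is uniformly Lipschitz. It is differentiable at $\beta_0$ for $z$ outside finitely many horizontal and vertical lines. By dominated convergence, $Ek_\beta(Z)$ and $E[k_\beta(Z)S(Z)]$ are differentiable at $\beta_0$.

It remains to treat $E[k_\beta(Z)\{S(Z^\theta)-S(Z)\}]$. Let $m=(m_1,m_2)$. By C3, the factor in braces is nonzero with probability $O(|m|)$. Replacing $k_\beta$ by $k$ therefore costs $O(|\beta-\beta_0|^2)$. Almost surely,
$$\operatorname{sign}(U-m_1)=\operatorname{sign}(U)-2\operatorname{sign}(m_1)1\{U\in I_{m_1}\},$$
and similarly for $V$.

We also have $P(U\in I_{m_1},V\in I_{m_2})=o(|m|)$. Indeed,
$$\limsup_{t\to0}|t|^{-1}P(U\in I_t,|V|\le\delta)\le\nu_1([-\delta,\delta]),$$
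and the right side tends to $0$ with $\delta$.

On $\{U\in I_{m_1}\}$ we have $k(U,V)=k(0,V)+O(|m_1|)$. The function $k(0,v)\operatorname{sign}(v)$ is bounded and continuous $\nu_1$-almost everywhere. The same holds with the coordinates exchanged. Multiplying the two sign identities and using C3, we obtain
$$\begin{aligned}E[k(Z)\{S(Z^\theta)-S(Z)\}]={}&-2m_1\int k(0,v)\operatorname{sign}(v)\,\nu_1(dv)\\&-2m_2\int k(u,0)\operatorname{sign}(u)\,\nu_2(du)+o(|m|).\end{aligned}$$
This proves differentiability. ■

### 7.3 Proof of Lemma 5.1

(a) The density of $Z^\theta$ is $p_\theta(u,v)=s_1s_2\,p(m_1+s_1u,m_2+s_2v)$. By C4 and a change of variables, its first and second derivatives in $\theta$ have locally bounded $L^1$ norms. Apply Taylor's formula with integral remainder to $p_\theta$, multiply by $k$, and integrate.

(b) We have $w_a(z)=\operatorname{diag}(a,a,a^2,a^2,a^2)\,w_1(z/a)$ and $S(z/a)=S(z)$. Thus each coordinate of $M$ is a sum of two terms. Each term is a power of $c_\pm$ times an expectation of the type in (a), evaluated at $(m_1,m_2,c_\pm s_1,c_\pm s_2)$.

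(c) For almost every $v$, both $\partial_1p(\cdot,v)$ and $\partial_1^2p(\cdot,v)$ are integrable, so $\sup_u|\partial_1p(u,v)|\le\int|\partial_1^2p(x,v)|\,dx$. Consequently
$$\int|p(u,v)-p(u',v)|\,dv\le|u-u'|\,\|\partial_1^2p\|_1.$$
Hence $p_1(u)=\int p(u,v)\,dv$ is finite, positive and Lipschitz, and the first limit in C3 is $\nu_1(dv)=p(0,v)\,dv$. The other coordinate is treated in the same way. ■

### 7.4 Proof of Lemma 5.2

Let $n$ be even. Fix a value $(x,y,t)$ of $\zeta$ with $D=1+|(x,y,t)|\le n^{1/10}$, and put $\theta=\theta_0+x/\sqrt n$ and $e=t/n$. We bound from below the density of the measure $P(\Omega,\zeta\in\cdot)$ at this point, using requirements 1–3 of Section 5.1.

*The pivots.* There are $n^8\{1+O(1/n)\}$ ordered choices of indices, and the events that they are correct are almost surely disjoint. Fix one choice.

Take the lists in order, so that $m_1,m_2$ are known when lists 3 and 4 are reached. By Lemma 5.1(c), the density of the $l$th list value of a proposed pivot, at $\theta_l\pm e_l$, is $d_l\{1+O(D/\sqrt n)\}$. Passing from the lower and upper values to $(\theta_l,e_l)$ has Jacobian $2$, and passing from $(\theta,e)$ to $(x,t)$ contributes $n^{-6}$. Together with the choice of indices, this gives the factor
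$$n^2\det(J)\Big(\prod_l2d_l\Big)\{1+O(D/\sqrt n)\}.\tag{7.2}$$

*Requirement 1.* For large $n$, strips 1 and 3 are disjoint, as are strips 2 and 4. Condition on the $U$-coordinates of the proposed pivots of lists 1 and 3, and on the $V$-coordinates of those of lists 2 and 4. This fixes all the strips. The remaining coordinates have conditional densities $p(u,v)/p_1(u)$ or $p(u,v)/p_2(v)$, which are bounded on compact sets. So requirement 1 holds with conditional probability $1-O(D/n)$.

*Requirement 2.* The union of the strips has probability
$$\omega\le\sum_l2d_le_l\{1+KD/\sqrt n\}.$$
The other observations avoid it with probability
$$(1-\omega)^{n-8}\ge\exp(-n\omega-n\omega^2)\ge\exp\Big(-\sum_l2d_lt_l\Big)\{1-KD^2/\sqrt n\}.\tag{7.3}$$
Given this event, $N$ is multinomial with $n-8$ trials and cell probabilities $\tilde\pi=\pi(\theta)+O(D/n)$.

*Requirement 3.* Given the pivots, this requirement fixes $AN$. The value $y$ fixes $BN$ as the coordinatewise integer part of $nB\pi(\theta)+\sqrt n\,y$. Exactly one integer table has these values and total $n-8$. By (5.1), it satisfies
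$$\frac1{\sqrt n}\begin{pmatrix}A\\B\end{pmatrix}\{N-(n-8)\tilde\pi\}=\begin{pmatrix}-Jx\\y\end{pmatrix}+O(D^2/\sqrt n).$$
In particular, all its entries are of order $n$.

Since $\tilde\pi=\pi(\theta_0)+O(D/\sqrt n)$, Stirling's formula and a third-order expansion of $\sum_jN_j\log\{N_j/((n-8)\tilde\pi_j)\}$ give the probability of this table as
$$n^{-15/2}\,\varphi_\Sigma(-Jx,y)\exp\{O(D^3/\sqrt n)\},\tag{7.4}$$
uniformly in the pivot values. No lattice factor appears, because $N\mapsto(AN,BN)$ is a bijection onto $\mathbb Z^{15}$. The uniform variable $\epsilon$ turns this probability into a density in $y$, with the factor $n^{11/2}$.

*Combining the factors.* The powers of $n$ cancel, since $2-15/2+11/2=0$. By (7.2)–(7.4), the density of $P(\Omega,\zeta\in\cdot)$ is at least
$$p^*(x,y,t)\,\big(1-KD^3/\sqrt n\big)_+\,1\{D\le n^{1/10}\}.\tag{7.5}$$

For odd $n$ there are $n^4\{1+O(1/n)\}$ choices of pivots, the change from $\theta$ to $x$ contributes $n^{-2}$, and the strips are null sets. Factor (7.2) becomes $n^2\det(J)\{1+O(D/\sqrt n)\}$, and (7.4) holds with $n-4$ trials. Thus (7.5) holds again.

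All moments of $\zeta^*$ are finite, so the measure with density (7.5) has mass at least $1-K/\sqrt n$. It lies below both $P(\Omega,\zeta\in\cdot)$ and the law of $\zeta^*$, and each of these has mass at most $1$. Both assertions follow. ■

### 7.5 Proof of Lemma 5.3

We use Theorem 2.1, inequality (2.5), of Chen and Shao (2007), in the following form. Let $Y=\sum_iY_i$, where $Y_i$ is a centered function of $X_i$ and $\sum_iEY_i^2=1$. Let $\Delta$ be a function of all the $X_j$, and let $\Delta_i$ be a function of $(X_j)_{j\ne i}$. Then
$$\sup_x|P(Y+\Delta\le x)-\Phi(x)|\le6.1\sum_iE|Y_i|^3+E|Y\Delta|+\sum_iE|Y_i(\Delta-\Delta_i)|.$$

Put $\mu=E\bar X$, $H=\bar X-\mu$ and $F_2(y)=F(\mu+y)-F(\mu)-\nabla F(\mu)^\top y$. Take
$$Y_i=\frac{\nabla F(\mu)^\top(X_i-EX_i)}{\sigma\sqrt n},\qquad\Delta=\frac{\sqrt n}\sigma F_2(H),\qquad\Delta_i=\frac{\sqrt n}\sigma F_2\Big(H-\frac{X_i-EX_i}n\Big).$$
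Then
$$|Y_i|\le K/\sqrt n,\qquad|\Delta|\le K\sqrt n|H|^2,\qquad|\Delta-\Delta_i|\le K(|H|+1/n)/\sqrt n.$$
Since $E|H|^4\le K/n^2$, the Cauchy–Schwarz inequality bounds each of the three terms by $K/\sqrt n$. ■
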